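\documentclass[a4paper]{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RS}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
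\newcommand{\vz}{\mathbf{z}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\PN}{P_{\mathcal{N}}}
\newcommand{\PR}{P_{\mathcal{R}}}

\begin{document}

\title{A short proof of the monotone convergence of the two-step modified
Newton method for Riccati equations from transport theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang and Ling proved that a two-step modified Newton method converges
monotonically to the minimal positive solution of the vector form of the
transport Riccati equation. Their hypothesis is that the initial guess is
nonnegative, lies strictly below that solution and has a strictly negative
residual. We give a short proof of this theorem under the same hypothesis. The
two half-steps and the solution itself are three values of one strictly
increasing map, so the ordering of the iterates can be read off from the
ordering of three arguments. The proof uses only the midpoint rule for
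quadratic maps and the geometric series, and it needs no information about the
Jacobian at the solution. For the same initial guesses, we also recover their
error bounds in the singular case, in any monotone norm.

\medskip
\noindent\textbf{Keywords:} nonsymmetric algebraic Riccati equation, two-step
modified Newton method, King--Werner method, monotone convergence, singular
problems
\end{abstract}

\section{Introduction}

The transport of neutrons leads, after discretization, to the nonsymmetric
algebraic Riccati equation
\begin{equation}\label{eq:nare}
  XCX-XD-AX+B=0
\end{equation}
for an $n\times n$ matrix $X$. Its coefficients are
\[
  A=\diag(\delta_i)-\ve\vq^{\top},\quad B=\ve\ve^{\top},\quad
  C=\vq\vq^{\top},\quad D=\diag(\gamma_i)-\vq\ve^{\top},
\]
where $\ve$ is the vector of ones and
\[
  \delta_i=\frac{1}{c\omega_i(1+\alpha)},\qquad
  \gamma_i=\frac{1}{c\omega_i(1-\alpha)},\qquad
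  q_i=\frac{c_i}{2\omega_i}.
\]
Here $0<c\le1$ and $0\le\alpha<1$, and the quadrature nodes $\omega_i\in(0,1)$
carry positive weights $c_i$ with sum $1$. Lu \cite{Lu2005a} reduced the
computation of the minimal nonnegative solution of \eqref{eq:nare} to the system
\begin{equation}\label{eq:f}
  \vf(\vx):=\begin{bmatrix}
    \vu-\vu\circ(P\vv)-\ve\\
    \vv-\vv\circ(\widetilde P\vu)-\ve
  \end{bmatrix}=\vzero,
  \qquad \vx=\begin{bmatrix}\vu\\ \vv\end{bmatrix}\in\RS^{2n},
\end{equation}
in which $\circ$ is the entrywise product, $P_{ij}=q_j/(\delta_i+\gamma_j)$ and
$\widetilde P_{ij}=q_j/(\gamma_i+\delta_j)$. This system has a minimal positive
solution $\vx^*$, that is, a positive solution lying entrywise below every other
one \cite{JuangL1998,Lu2005a}. The Jacobian $\vf'(\vx^*)$ is singular exactly
when $(\alpha,c)=(0,1)$; see \cite{JuangL1998,GuoL2000}.

Monotone convergence of Newton's method for \eqref{eq:f} is due to Lu
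\cite{Lu2005b}, and Poloni \cite{Poloni2013} treated general quadratic vector
equations in a unified way. The two-step modified Newton method is the iteration
\begin{equation}\label{eq:it}
  \left\{\begin{aligned}
    \vy_k&=\vx_k-\vf'(\vz_{k-1})^{-1}\vf(\vx_k),\\
    \vz_k&=(\vx_k+\vy_k)/2,\\
    \vx_{k+1}&=\vx_k-\vf'(\vz_k)^{-1}\vf(\vx_k),
  \end{aligned}\right.\qquad k=0,1,2,\ldots,
\end{equation}
with $\vz_{-1}=\vx_0$. It was studied by McDougall and Wotherspoon
\cite{McDougallW2014} and by Potra \cite{Potra2017}. Up to initialization it is
the older method of King \cite{King1972} and Werner \cite{Werner1979}, which
Huang, Kong and Hu \cite{HuangKH2010} applied to \eqref{eq:f}. We have not had
access to the text of \cite{HuangKH2010}, so the comparisons below are with the
recent analysis of Liang and Ling \cite{LiangL2025}.

The main result of \cite{LiangL2025} (Theorem 4.1 there) says that if
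$\vzero\le\vx_0<\vx^*$ and $\vf(\vx_0)<\vzero$, then the iterates of
\eqref{eq:it} exist, interlace strictly and increase to $\vx^*$. Its proof starts
from Lu's theorem \cite[Corollary 7]{Lu2005b} that $\vf'(\vx^*)$ is an $M$-matrix
and that $\vf'(\vx)$ is a nonsingular one for $\vzero\le\vx<\vx^*$. It then
obtains the upper bounds on the two half-steps by separate Taylor expansions,
once for the base case and again for the inductive step. Poloni's short proof for
Newton's method also rests on the $M$-matrix property at the solution
\cite[Theorems 6 and 13]{Poloni2013}.

Our proof needs neither that property nor the Taylor expansions. We hold $\vx_k$
fixed and let the point at which the Jacobian is evaluated vary. The resulting
map $\Phi_k(\vz)=\vx_k-\vf'(\vz)^{-1}\vf(\vx_k)$ is a power series with
nonnegative coefficients, it is strictly increasing, and
\[
  \vy_k=\Phi_k(\vz_{k-1}),\qquad \vx_{k+1}=\Phi_k(\vz_k),\qquad
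  \vx^*=\Phi_k\Bigl(\frac{\vx_k+\vx^*}{2}\Bigr).
\]
The last equation also supplies the convergence of the series. The interlacing
follows because the three arguments are in increasing order.

Both ingredients are known from the analysis of Newton's method for polynomial
systems with nonnegative coefficients. Writing a Newton step as a Neumann series,
and bounding it below by a fixed-point step, are devices from
\cite{EtessamiY2009} and \cite[Section 4.1]{EsparzaKL2010}. The midpoint rule is
used to represent the Newton error in work of Etessami, Stewart and Yannakakis;
see \cite[Appendix A]{StewartEY2015}. Our contribution is to combine them so that
one comparison handles both half-steps of \eqref{eq:it}.

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:method} records the
quadratic structure of $\vf$. The proof of the main theorem consists of Lemma
\ref{lem:step} and the induction that follows it. The remainder of Section
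\ref{sec:conv}, which that proof does not use, derives the rate estimates of
\cite{LiangL2025} for the same initial guesses. Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Inequalities between vectors or matrices are entrywise, and a strict inequality
is strict in every entry. The spectral radius is denoted by $\rho$. If $K\ge0$
and $\rho(K)<1$, then $I-K$ is a nonsingular $M$-matrix, by the definition of that
term. The only matrix fact needed for the main theorem is the following standard
one.

\begin{lemma}\label{lem:neumann}
Let $K\ge0$, and suppose that $K\vh<\vh$ for some $\vh>\vzero$. Then $\rho(K)<1$
and $(I-K)^{-1}=\sum_{j\ge0}K^j$. This inverse is positive if $K$ is irreducible.
\end{lemma}

\begin{proof}
The operator norm of $K$ for the norm $\max_i|x_i|/h_i$ is
$\max_i(K\vh)_i/h_i<1$. Irreducibility means that each entry is positive in some
power of $K$.
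\end{proof}

For the rate estimates we fix a monotone norm, meaning that $|\va|\le|\vb|$
implies $\|\va\|\le\|\vb\|$. Every $\ell^p$-norm qualifies. Matrices carry the
induced norm. In the singular case we also use the Perron--Frobenius theorem
\cite{BermanP1994}: the spectral radius of an irreducible nonnegative matrix is an
algebraically simple eigenvalue, with positive left and right eigenvectors.

\section{Two-step modified Newton method}\label{sec:method}

For $\vx=[\vu^{\top},\vv^{\top}]^{\top}$, put
\[
  G(\vx)=\begin{bmatrix}
    \diag(P\vv)&\diag(\vu)P\\
    \diag(\vv)\widetilde P&\diag(\widetilde P\vu)
  \end{bmatrix}.
\]
The map $G$ is linear, $G(\va)\vb=G(\vb)\va$ for all $\va,\vb$, and
\[
  \vf(\vx)=\vx-\ve-\tfrac12G(\vx)\vx,\qquad \vf'(\vx)=I-G(\vx).
\]
Since $P$ and $\widetilde P$ are positive, $G(\va)\ge0$ for $\va\ge\vzero$. If
$\va>\vzero$, then $G(\va)$ is irreducible and $G(\va)\vb>\vzero$ for every
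$\vb>\vzero$.

By symmetry, $G(\va)\va-G(\vb)\vb=G(\va+\vb)(\va-\vb)$. This gives the midpoint
rule
\begin{equation}\label{eq:mid}
  \vf(\va)-\vf(\vb)=\vf'\Bigl(\frac{\va+\vb}{2}\Bigr)(\va-\vb).
\end{equation}
We call $\vx$ \emph{admissible} if $\vzero\le\vx<\vx^*$ and $\vf(\vx)<\vzero$. For
example, $\vzero$ is admissible.

\section{Convergence analysis}\label{sec:conv}

\subsection{The monotone convergence}

One lemma describes both half-steps of \eqref{eq:it}.

\begin{lemma}\label{lem:step}
Let $\vx$ be admissible and put $\vm=(\vx+\vx^*)/2$. For $\vzero\le\vz\le\vm$ we
have $\rho(G(\vz))<1$, and the map $\Phi(\vz)=\vx-\vf'(\vz)^{-1}\vf(\vx)$ satisfies
\[
  \Phi(\vm)=\vx^*,\qquad \Phi(\vz)\ge\vx-\vf(\vx)>\vx,\qquad
  \Phi(\vz)<\Phi(\vz')\ \text{ if }\ \vz<\vz'\le\vm .
\]
\end{lemma}

\begin{proof}
Put $\vr=-\vf(\vx)>\vzero$. By \eqref{eq:mid}, $\vf'(\vm)(\vx^*-\vx)=\vr$. Hence
\[
  G(\vz)(\vx^*-\vx)\le G(\vm)(\vx^*-\vx)=\vx^*-\vx-\vr<\vx^*-\vx,
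\]
and Lemma \ref{lem:neumann} applies to $G(\vz)$. Thus $\Phi(\vm)=\vx^*$ and
\[
  \Phi(\vz)=\vx+\vr+G(\vz)\vr+G(\vz)^2\vr+\cdots.
\]
Every term is nonnegative and nondecreasing in $\vz$, and the term $G(\vz)\vr$
increases strictly.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.1]{LiangL2025}}]\label{th:main}
Suppose that $\vzero\le\vx_0<\vx^*$ and $\vf(\vx_0)<\vzero$. Then every step of
\eqref{eq:it} is defined, and:
\begin{enumerate}[label=\textup{(\roman*)}]
  \item for each $k\ge0$, $\vf(\vx_k)<\vzero$ and $\vf'(\vz_k)$ is a nonsingular
  $M$-matrix with $\vf'(\vz_k)^{-1}>0$;
  \item for each $k\ge0$, $\vzero\le\vx_k<\vz_k<\vy_k<\vx_{k+1}<\vx^*$;
  \item $\vx_k$, $\vy_k$ and $\vz_k$ all tend to $\vx^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $\vx_k$ is admissible and $\vzero\le\vz_{k-1}\le\vx_k$, as is the case
for $k=0$. Let $\vm_k$ and $\Phi_k$ be given by Lemma \ref{lem:step} for
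$\vx=\vx_k$. Since $\vz_{k-1}<\vm_k$, the point $\vy_k=\Phi_k(\vz_{k-1})$ lies
strictly between $\vx_k$ and $\Phi_k(\vm_k)=\vx^*$. Averaging with $\vx_k$ gives
$\vx_k<\vz_k<\vy_k$ and $\vz_k<\vm_k$. Applying $\Phi_k$ to
$\vz_{k-1}<\vz_k<\vm_k$ now yields
\[
  \vy_k<\vx_{k+1}<\vx^*.
\]
By \eqref{eq:mid} and $\vf(\vx_k)=-\vf'(\vz_k)(\vx_{k+1}-\vx_k)$,
\begin{equation}\label{eq:res}
\begin{aligned}
  \vf(\vx_{k+1})
  &=\Bigl[\vf'\Bigl(\frac{\vx_k+\vx_{k+1}}{2}\Bigr)-\vf'(\vz_k)\Bigr]
    (\vx_{k+1}-\vx_k)\\
  &=-\tfrac12G(\vx_{k+1}-\vy_k)(\vx_{k+1}-\vx_k)<\vzero.
\end{aligned}
\end{equation}
So the assumption holds for $k+1$. This proves (i) and (ii), the inverse in (i)
being positive because $G(\vz_k)$ is irreducible.

By (ii), the three sequences have a common limit $\bar\vx$ with
$\vzero<\bar\vx\le\vx^*$. Lemma \ref{lem:step} gives
$\vzero<-\vf(\vx_k)\le\vx_{k+1}-\vx_k\to\vzero$. Hence $\vf(\bar\vx)=\vzero$, and
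$\bar\vx=\vx^*$ by minimality.
\end{proof}

\begin{remark}
In \cite{LiangL2025} the last inequality of (i) is printed as $\vf'(\vz_k)>0$.
The off-diagonal blocks of $\vf'(\vz_k)$ are negative, so we read this as a
misprint for $\vf'(\vz_k)^{-1}>0$. The statement is otherwise unchanged, and it
covers the singular case.
\end{remark}

We turn to rates. From now on $\vx_0$ is admissible, and
\[
  \va_k=\vx^*-\vx_k,\qquad \vb_k=\vx^*-\vy_k,\qquad \vd_k=\vx^*-\vz_k,
\]
so that $\vzero<\va_{k+1}<\vb_k<\vd_k<\va_k\le\vd_{k-1}$. Because
$-\vf(\vx_k)=\vf'(\vm_k)\va_k$, we have
$\vf'(\vz)(\vx^*-\Phi_k(\vz))=G(\vm_k-\vz)\va_k$. The choices $\vz=\vz_{k-1}$ and
$\vz=\vz_k$ give
\begin{equation}\label{eq:err}
  \vb_k=\vf'(\vz_{k-1})^{-1}G\bigl(\vd_{k-1}-\tfrac12\va_k\bigr)\va_k,
  \qquad
  \va_{k+1}=\tfrac12\vf'(\vz_k)^{-1}G(\vb_k)\va_k .
\end{equation}

\begin{corollary}\label{cor:nonsing}
Let $\vx_0$ be admissible. If $\vf'(\vx^*)$ is nonsingular, then
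$\|\va_{k+1}\|=\mathcal{O}(\|\va_k\|^2)$. If $\ell:=c(1+\alpha)<1/2$, then
$\|\vx^*\|_\infty<\tau:=(1-\sqrt{1-2\ell})/\ell$ and
\[
  \|\vx^*-\vx_k\|_\infty\le\frac{\ell}{2\sqrt{1-2\ell}}\,
  \|\vx_k-\vx_{k-1}\|_\infty^2,\qquad k\ge1 .
\]
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:err}, since the matrices
$\vf'(\vz_k)^{-1}$ converge and are therefore bounded.

Next, $P_{ij}<q_j/\gamma_j\le c_j\ell/2$ and
$\widetilde P_{ij}<q_j/\delta_j=c_j\ell/2$, so
$\|G(\va)\|_\infty<\ell\|\va\|_\infty$ for $\va\ne\vzero$. As
$1+\ell\tau^2/2=\tau$, the map $\vx\mapsto\ve+\frac12G(\vx)\vx$ sends the box
$\vzero\le\vx\le\tau\ve$ to points strictly below $\tau\ve$. Its iterates from
$\vzero$ increase to a positive solution, and therefore $\vx^*<\tau\ve$. It
follows that $\|\vf'(\vm_k)^{-1}\|_\infty\le1/(1-\ell\tau)=1/\sqrt{1-2\ell}$.
Finally, $\va_k=-\vf'(\vm_k)^{-1}\vf(\vx_k)$, and \eqref{eq:res} gives
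$\|\vf(\vx_k)\|_\infty\le\frac{\ell}{2}\|\vx_k-\vx_{k-1}\|_\infty^2$.
\end{proof}

\begin{remark}
For $\ell\le1/3$ the constant is at most $\sqrt3\,\ell/2<1.32\,\ell$. This
recovers \cite[Corollary 4.1]{LiangL2025}, which is deduced there from Potra's
semilocal theorem.
\end{remark}

\subsection{The convergence rates at singular roots}

In this subsection $J=\vf'(\vx^*)$ is singular. Letting $k\to\infty$ in
$\rho(G(\vz_k))<1$ gives $\rho(G(\vx^*))\le1$. Since $1$ is an eigenvalue of
$G(\vx^*)$, it is the Perron root. Choose $\vp,\vw>\vzero$ with
\[
  J\vp=\vzero,\qquad \vw^{\top}J=\vzero^{\top},\qquad \|\vp\|=\vw^{\top}\vp=1 .
\]
Then $\RS^{2n}=\mathcal{N}\oplus\mathcal{R}$, where $\mathcal{N}$ and
$\mathcal{R}$ are the kernel and the range of $J$, and $J|_{\mathcal{R}}$ is
invertible. The projections of this decomposition are $\PN=\vp\vw^{\top}$ and
$\PR=I-\PN$, and $\|\PN\vh\|=|\vw^{\top}\vh|$. (These are the projections used in
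the proofs of \cite{LiangL2025}, although they are called orthogonal there.) Let
$L=\|\vf''(\vx^*)\|$, the least constant for which
$\|G(\va)\vb\|\le L\|\va\|\|\vb\|$ always holds. Following \cite{LiangL2025}, for
$\omega,r,\theta>0$ put
\begin{align*}
  \mathcal{K}(\omega)&=\{k:\|\PN\va_k\|<\omega\|\PR\va_k\|\},\\
  \mathcal{W}(r,\theta)&=\{\vx:\|\vx^*-\vx\|<r,\
     \|\PR(\vx^*-\vx)\|\le\theta\|\PN(\vx^*-\vx)\|\}.
\end{align*}

The first estimate is \cite[Theorem 4.2]{LiangL2025}, with half the constant and
without the requirement that $k$ be large.

\begin{theorem}\label{th:K}
Let $J$ be singular and $\vx_0$ admissible. Whenever $k\ge0$ and
$k+1\in\mathcal{K}(\omega)$,
\[
  \|\vx^*-\vx_{k+1}\|\le\tfrac12(1+\omega)\,\|(J|_{\mathcal{R}})^{-1}\|\,L\,
  \|\vx^*-\vx_k\|^2 .
\]
\end{theorem}

\begin{proof}
We have
$-\vf(\vx_{k+1})=\vf'(\vm_{k+1})\va_{k+1}=J\va_{k+1}+\frac12G(\va_{k+1})\va_{k+1}$.
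Together with \eqref{eq:res}, this gives
\[
  2J\PR\va_{k+1}=G(\vx_{k+1}-\vy_k)(\vx_{k+1}-\vx_k)-G(\va_{k+1})\va_{k+1}.
\]
Both products on the right lie between $\vzero$ and $G(\va_k)\va_k$, so their
difference has norm at most $L\|\va_k\|^2$. It remains to invert $J$ on
$\mathcal{R}$ and to use $\|\va_{k+1}\|\le(1+\omega)\|\PR\va_{k+1}\|$.
\end{proof}

The second estimate is stated in terms of the constants of the next lemma. The
lemma is quoted in \cite{LiangL2025} from \cite{HuangKH2010}, and bounds of this
kind go back to \cite{Reddien1978,DeckerK1980}. We include a proof.

\begin{lemma}\label{lem:inv}
Let $J$ be singular. There are $r_0,\mu_0,\nu_0>0$ such that
\begin{equation}\label{eq:inv}
  \|\PN\vf'(\vx)^{-1}\|\le\frac{\mu_0}{\|\vx^*-\vx\|},\qquad
  \|\PR\vf'(\vx)^{-1}\|\le\nu_0
\end{equation}
whenever $\vzero\le\vx<\vx^*$ and $\|\vx^*-\vx\|\le r_0$.
\end{lemma}

\begin{proof}
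Put $\va=\vx^*-\vx>\vzero$, so that $\vf'(\vx)=J+G(\va)$. Since
$\vf'(\vx)\vp=G(\va)\vp>\vzero$, Lemma \ref{lem:neumann} shows that $\vf'(\vx)$ is
invertible. Write $\vf'(\vx)^{-1}\vh=t\vp+\vg$ with $\vg\in\mathcal{R}$. Then
\[
  J\vg+t\,G(\vp)\va+G(\va)\vg=\vh .
\]
The row vector $\vw^{\top}G(\vp)$ is positive, so $\vw^{\top}G(\vp)\va$ is at
least a fixed positive multiple of $\|\va\|$. Multiplying the equation by
$\vw^{\top}$ therefore gives $|t|\,\|\va\|=\mathcal{O}(\|\vh\|+\|\va\|\|\vg\|)$,
with a constant independent of $\va$ and $\vh$. Substituting this back and
inverting $J$ on $\mathcal{R}$, we get
$\|\vg\|=\mathcal{O}(\|\vh\|+\|\va\|\|\vg\|)$. For small $\|\va\|$ the last term
can be absorbed on the left. Hence $\|\vg\|$ and $|t|\,\|\va\|$ are both
$\mathcal{O}(\|\vh\|)$.
\end{proof}

By continuity, constants that work for $\vx>\vzero$ also work for $\vx\ge\vzero$.
We next compare both half-steps with matrices that fix $\vp$.

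\begin{lemma}\label{lem:T}
Let $J$ be singular and $\vx_0$ admissible. The matrices
$T_j=\vf'(\vz_j)^{-1}G(\vd_j)$, $j\ge-1$, are nonnegative and satisfy
$T_j\vp=\vp$. For $k\ge0$,
\begin{equation}\label{eq:sand}
  \tfrac12T_{k-1}\va_k\le\vb_k,\qquad
  \tfrac12T_k\vb_k\le\va_{k+1}\le\tfrac12T_k\va_k .
\end{equation}
\end{lemma}

\begin{proof}
We have $\vf'(\vz_j)^{-1}\ge0$ and $\vf'(\vz_j)=J+G(\vd_j)$, which gives the first
assertion. For \eqref{eq:sand}, insert in \eqref{eq:err} the inequalities
$\vd_{k-1}-\frac12\va_k\ge\frac12\vd_{k-1}$ and
$G(\vd_k)\vb_k\le G(\va_k)\vb_k=G(\vb_k)\va_k\le G(\vd_k)\va_k$.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.3]{LiangL2025}}]\label{th:W}
Let $J$ be singular, and let $r_0,\mu_0,\nu_0$ be any constants as in Lemma
\ref{lem:inv}. Take $0<\theta<1$ such that $\kappa:=\mu_0L\theta<1$, and put
\[
  r=\min\Bigl\{r_0,\ \frac{\theta(1-\kappa)}{2\nu_0L(1+\theta)}\Bigr\}.
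\]
If $\vx_0$ is admissible and lies in $\mathcal{W}(r,\theta)$, then for all $k\ge0$
the points $\vx_k,\vy_k,\vz_k$ lie in $\mathcal{W}(r,\theta)$, and
\[
  \|\vx^*-\vx_{k+1}\|\le\frac{(1+\theta)(1+\kappa)}{2(1-\theta)}\,\|\vx^*-\vx_k\| .
\]
\end{theorem}

\begin{proof}
All the error vectors lie between $\vzero$ and $\va_0$, so their norms are less
than $r$. It remains to keep them in the convex cone
$\mathcal{C}=\{\vh>\vzero:\|\PR\vh\|\le\theta\,\vw^{\top}\vh\}$. Let
$\vh\in\mathcal{C}$. Then
$(1-\theta)\vw^{\top}\vh\le\|\vh\|\le(1+\theta)\vw^{\top}\vh$. Moreover,
$T_j\vp=\vp$ and \eqref{eq:inv} give
\begin{equation}\label{eq:kappa}
  |\vw^{\top}T_j\vh-\vw^{\top}\vh|=\|\PN T_j\PR\vh\|
  \le\mu_0L\|\PR\vh\|\le\kappa\,\vw^{\top}\vh .
\end{equation}
By the choice of $r$, it follows that
\begin{equation}\label{eq:cone}
  \nu_0Lr\|\vh\|\le\tfrac12\theta(1-\kappa)\,\vw^{\top}\vh
  \le\theta\,\vw^{\top}\bigl(\tfrac12T_j\vh\bigr).
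\end{equation}

Suppose that $\va_k\in\mathcal{C}$. Using \eqref{eq:err} and \eqref{eq:inv}, and
then \eqref{eq:cone} and \eqref{eq:sand}, we obtain
\[
  \|\PR\vb_k\|\le\nu_0Lr\|\va_k\|\le\theta\,\vw^{\top}\vb_k ,
\]
so $\vb_k\in\mathcal{C}$. The same steps then give
\[
  \|\PR\va_{k+1}\|\le\nu_0Lr\|\vb_k\|\le\theta\,\vw^{\top}\va_{k+1},
\]
so $\va_{k+1}\in\mathcal{C}$. By convexity, $\vd_k\in\mathcal{C}$ as well, and the
invariance follows by induction. Finally, \eqref{eq:sand} and \eqref{eq:kappa}
give $\vw^{\top}\va_{k+1}\le\frac12(1+\kappa)\vw^{\top}\va_k$, which yields the
stated bound.
\end{proof}

\begin{remark}
Admissibility of $\vx_0$ is not repeated in the statement of
\cite[Theorem 4.3]{LiangL2025}, but the proof there relies on the monotone
convergence theorem. We have made the hypothesis explicit, and we claim nothing
for other points of $\mathcal{W}(r,\theta)$.
\end{remark}

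\begin{remark}
Lemma \ref{lem:T} also gives a global bound in the singular case. For any
admissible $\vx_0$, choose $s,t>0$ with $s\vp\le\va_0\le t\vp$. Induction on
\eqref{eq:sand} shows that
\[
  4^{-k}s\,\vp\le\vx^*-\vx_k\le2^{-k}t\,\vp,\qquad k\ge0 .
\]
Thus the convergence is linear and cannot be superlinear. The upper bound is the
analogue of the cone-vector bound for Newton's method in
\cite{EsparzaKL2010,StewartEY2015}.
\end{remark}

\section{Conclusions}\label{sec:concl}

For an admissible initial guess, the monotone convergence of \eqref{eq:it} follows
from the monotonicity of a Newton-like step with respect to the point at which the
Jacobian is evaluated. Evaluating the Jacobian halfway to $\vx^*$ would produce
$\vx^*$ exactly, and the method always evaluates it below that point. The argument
makes no distinction between the singular and nonsingular cases, and the error
formula that it provides also leads to the rate estimates of \cite{LiangL2025}.

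\end{document}
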